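# Parrilo's Bounds for Maximum-Edge Bicliques in Random Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest number $g$ of edges of a biclique is NP-hard to compute. Emine and Ghaddar expressed $\frac12\sqrt g$ as a copositive program and relaxed it with Parrilo's sum-of-squares hierarchy, whose first level recovered $g$ on all the small random graphs they tested. We show that large random graphs behave differently. On almost all graphs with $m+m$ vertices, every level up to $c\log m$ overestimates $g$ by a factor of at least $2-o(1)$. The factor tends to exactly $2$ when the level grows within this range, and to $1$ when the level grows faster than $\log m$. We determine the corresponding factor for every fixed edge probability. The cause is the multiplier that defines the hierarchy. If it is replaced by a power of the Euclidean norm, a fixed level recovers $g$ by rounding with high probability.

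## 1. Introduction

Finding a biclique with the most edges in a bipartite graph is NP-hard [13]. We work in the bipartite complement. In a bipartite graph $G=(V_1\cup V_2,E)$, two sets $A\subseteq V_1$ and $B\subseteq V_2$ with no edge between them form a *biindependent pair*, and $g=g(G)$ is the largest product $|A||B|$ of such a pair. For a vector $u=(y,z)\in\mathbb R^{V_1}\times\mathbb R^{V_2}$, put $Y=\sum_iy_i$, $Z=\sum_jz_j$ and
$$
F_{\lambda,w}(u)=\lambda\|u\|^2-YZ+2\sum_{ij\in E}w_{ij}y_iz_j .
$$
Emine and Ghaddar [7] prove that $\frac12\sqrt g$ is the least $\lambda$ for which some $F_{\lambda,w}$ is nonnegative on the nonnegative orthant. They also prove that any common penalty $w_{ij}\ge\frac12(1+\sqrt g)$ attains this value.

To make the penalty computable, they bound $g$ with the hierarchy of Parrilo [12, 5]:
$$
\rho^{(r)}(G)=\inf\left\{\lambda:\ (Y+Z)^rF_{\lambda,w}\text{ becomes a sum of squares under }u_v=x_v^2\text{ for some }w\right\}.
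$$
These bounds are nonincreasing in $r$ and at least $\frac12\sqrt g$, and $\rho^{(0)}$ is the doubly nonnegative bound. Emine and Ghaddar recommend $\rho^{(1)}$. Rounding down $4(\rho^{(1)})^2$ gave $g$ on every random graph they tested, each with at most $40$ vertices. We ask whether this success persists on large random graphs, at level $1$ or at any other level.

It does not, and the error can be determined. Let $G(m,p)$ have $m$ vertices on each side and independent edges of fixed probability $p\in(0,1)$. Put
$$
q=1-p,\qquad \theta=\frac pq,\qquad \kappa=\max_{s\in\mathbb N}sq^s,\qquad \Lambda=\frac1{\theta\kappa}.
$$
Since $\theta sq^s=spq^{s-1}$ is a binomial probability, $\Lambda>1$. We have $\Lambda=1/p$ for $p\ge\frac12$, and $\Lambda\to e$ as $p\to0$. We prove that there is $c=c(p)>0$ such that, in probability,
$$
\frac{4(\rho^{(r)})^2}{g}\longrightarrow
\begin{cases}
\Lambda&\text{if } r\to\infty\text{ and } r\le c\log m,\\
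1&\text{if } r/\log m\to\infty .
\end{cases}
$$
Over the first levels the hierarchy thus settles at a wrong value, and it stays there for logarithmically many levels.

The explanation is that a maximum pair has a bounded number $a$ of vertices on one side, say $V_1$, and about $m/(1+\theta)^a$ on the other. At such a pair the multiplier $Y+Z$ is almost equal to $Z$, so it hardly depends on the small side. We show that a certificate then cannot use the joint effect of two or more vertices of the small side. It does no better than if the large side had $m/(1+a\theta)$ vertices, and $am/(1+a\theta)$ approaches $m/\theta\approx\Lambda g$ as $a$ grows.

The paper makes three contributions.

1. A lower bound with the optimal constant for all levels up to $c\log m$ (Theorem 3.4).
2. Upper bounds that match this constant and the order of this range (Theorem 4.3). One of them holds for every bipartite graph and depends on its induced matching number (Proposition 4.2).
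3. A proof that with the multiplier $\|u\|^{2k}$, a level $k$ depending only on $p$ gives $g$ up to an additive $O(1/m)$ (Theorem 5.2).

**Relation to earlier work.** Semidefinite bounds on $g$ were studied by Laurent, Polak and Vargas [11], and the bounds $\rho^{(r)}$ are from [7]. We know of no asymptotic analysis of the latter on random graphs.

For cliques in dense random graphs, each level of the Lovász–Schrijver hierarchy gains a constant factor [8]. The sum-of-squares lower bound of Barak et al. [3] is tight up to a subpolynomial factor, and Potechin and Xu [14] obtain a sharp bound for the theta number. Buhai, Kothari and Steurer [4] study unbalanced bicliques in a Boolean formulation, where they give a degree-two lower bound and stronger certificates of higher degree. In our problem the whole gap is a constant factor, so the lower bound must control constants at every level.

The closest precedent for our obstruction is due to Dickinson et al. [6], who show that diagonal scaling can move a copositive matrix out of any fixed level of Parrilo's hierarchy. Here a similar imbalance arises from the random graph itself. Our upper bounds use the known device of fixing a few vertices before applying a spectral bound [1, 8]. The recursion over stable sets in Section 5 is in the spirit of Gvozdenović and Laurent [9] and of the proof of the de Klerk–Pasechnik conjecture by Baek and Vargas [2].

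**Paper outline.** Section 2 collects notation and facts on random graphs. Sections 3 and 4 contain the lower and the upper bounds. Section 5 changes the multiplier, and Section 6 lists open questions.

## 2. Preliminaries

**Graphs and vectors.** Let $V=V_1\cup V_2$. For a subset $S$ of one side, $S^*$ is the set of vertices of the other side with no neighbor in $S$. We write $\mathbf 1_S$ for the indicator vector of $S$ and $u_S=\prod_{v\in S}u_v$, and we define $y_S$, $z_S$ and $x_S$ in the same way. Vectors indexed by one side are extended by zeros when needed. The largest size of an induced matching of $G$ is $\iota(G)$. Norms of matrices are spectral norms, and $\circ$ is the entrywise product.

**Certificates.** A monomial is *stable* if its support contains no edge. Let $\mathcal K$ be the set of forms that are sums of terms $u^\beta h(u)^2$ and of real multiples of non-stable monomials, all homogeneous of the same degree. It is closed under products and under sums of equal degree.

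Let $\hat\rho^{(k)}$ be defined like $\rho^{(r)}$, with $\|u\|^{2k}$ in place of $(Y+Z)^r$. It is also at least $\frac12\sqrt g$. The edge multipliers allow us to ignore non-stable monomials in both hierarchies.

**Lemma 2.1.** *If $(Y+Z)^r(\lambda\|u\|^2-YZ)\in\mathcal K$, then $\rho^{(r)}\le\lambda$. If $\|u\|^{2k}(\lambda\|u\|^2-YZ)\in\mathcal K$, then $\hat\rho^{(k)}\le\lambda$.*

*Proof.* Let $M$ be the multiplier. A negative multiple of $y_iz_ju^\beta$ with $ij\in E$ can be absorbed by increasing $w_{ij}$, provided that $M-u^\beta$ becomes a sum of squares. For $M=(Y+Z)^r$ this form has nonnegative coefficients. For $M=\|u\|^{2k}$, write $u^\beta=hh'$ with monomials $h,h'$ of degree $k$. Then $M-u^\beta$ is the sum of $\frac12(h-h')^2$ and the form $M-\frac12(h^2+h'^2)$, which has nonnegative coefficients. ∎

**Random matrices.** An event holds *with high probability* if its probability tends to $1$ as $m\to\infty$. We use two standard estimates.

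First, let $X$ be a $\lceil\alpha m\rceil\times\lceil\beta m\rceil$ matrix with i.i.d. bounded entries of mean $0$ and variance $\sigma^2$. Then $\|X\|/\sqrt m\to\sigma(\sqrt\alpha+\sqrt\beta)$ in probability [17]. By Talagrand's inequality for convex Lipschitz functions [15], $\|X\|$ deviates from its median by $t$ with probability at most $4e^{-\Omega(t^2)}$. Hence, for fixed $\varepsilon>0$,
$$
\Pr\left[\|X\|>\sigma(\sqrt\alpha+\sqrt\beta+\varepsilon)\sqrt m\right]=e^{-\Omega(m)}.\tag{1}
$$

Second, the average of $h$ independent symmetric $d\times d$ matrices of mean $0$ and norm at most $L$ has norm at least $sL$ with probability at most $2de^{-hs^2/8}$ [16, Theorem 1.3]. Let $\Gamma$ be a fixed symmetric matrix of order at most $m^2$. Let $\psi_1,\dots,\psi_h$ be i.i.d. vectors with entries bounded by a constant, where $h\ge m^{8/9}$. Since $\Gamma\circ\psi\psi^T=\operatorname{Diag}(\psi)\Gamma\operatorname{Diag}(\psi)$, we obtain
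$$
\Big\|\Gamma\circ\Big(\frac1h\sum_{t}\psi_t\psi_t^T-\mathbb E\,\psi_1\psi_1^T\Big)\Big\|=O(m^{-1/3})\,\|\Gamma\|\tag{2}
$$
for large $m$, except with probability $\exp(-m^{1/5})$.

**Random graphs.** For $G=G(m,p)$, let $\chi\in\mathbb R^{V_1\times V_2}$ equal $-1$ on the edges and $\theta$ on the non-edges. Its entries are independent, with mean $0$ and variance $\theta$. Moreover, $1+\chi_{ij}$ is $0$ on the edges and $1/q$ on the non-edges.

**Lemma 2.2.** *Fix $k\ge0$ and $\varepsilon>0$. With high probability, the following hold for all $S\subseteq V_1$ and $T\subseteq V_2$ of size at most $k$.*

*(a) $|S^*|=(1\pm m^{-1/3})q^{|S|}m$, and likewise for $T$.*

*(b) The submatrix of $\chi/\theta$ on $(T^*\setminus S)\times(S^*\setminus T)$ has norm at most $(q^{|S|/2}+q^{|T|/2}+\varepsilon)\sqrt{m/\theta}$. In particular, $\|\chi\|=O(\sqrt m)$.*

*Proof.* Part (a) follows from Chernoff's inequality and a union bound. For (b), condition on the rows $S$ and the columns $T$. They determine the index sets, and the entries of the submatrix remain i.i.d. with variance $1/\theta$. Apply (a), (1) and a union bound. ∎

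This determines $g$ and gives a certificate against pairs with two large sides.

**Lemma 2.3.** *There is an integer $\ell=\ell(p)\ge1$ such that, with high probability, $g=(\kappa+o(1))m$, $\iota(G)\le3\log_{1/q}m$, and the following property holds.*

$(P_\ell)$ *For every biindependent pair $(S,T)$ with $|S|=|T|=\ell$, some matrix $H$ on $T^*\times S^*$ equals $1$ on all non-edges and has $\|H\|\le\frac12\sqrt g$.*

*Proof.* Let $H$ be the submatrix of $\chi/\theta$ on $T^*\times S^*$. It is the matrix of Lemma 2.2(b) bordered by $\ell$ rows and $\ell$ columns of ones, which add at most $2\sqrt{2\ell q^\ell m}$ to the norm. For large $\ell$ and small $\varepsilon$ we get $\|H\|\le\frac13\sqrt{qm}$.

A biindependent pair with both sides of size at least $\ell$ is an all-ones submatrix of some such $H$, so its product is at most $qm/9$. By Lemma 2.2(a), the best pair with a side of fixed size $s$ has product $(sq^s+o(1))m$. As $\kappa\ge q$, this proves the formula for $g$ and $(P_\ell)$.

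The expected number of induced matchings of size $k$ is at most $(m^2q^{k-1})^k$, which tends to $0$ for $k=\lceil3\log_{1/q}m\rceil$. ∎

## 3. The Lower Bound

We evaluate an arbitrary certificate at random unbalanced pairs and show that its squares cannot be small on average. Throughout this section $N=r+2$, and $u_0=\frac1m\mathbf 1_{V_2}$.

### 3.1. Two Properties of a Certificate

A form $\Psi$ of degree $d$ with values in a Euclidean space can be written as $\Psi(u)=\Psi[u,\dots,u]$ for a symmetric $d$-linear map. We call $\Psi$ *bounded by $L$* if $\|\Psi[e_{v_1},\dots,e_{v_d}]\|\le L$ for all vertices $v_1,\dots,v_d$. In that case $\|\Psi[h_1,\dots,h_d]\|\le L\prod_t\|h_t\|_1$.

The forms that are squared in a certificate have small coefficients, while their gradients at $u_0$ are large in total.

**Lemma 3.1.** *Let $|V_2|=m$, let $\lambda>0$ be feasible for $\rho^{(r)}$, and put*
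$$
f(u)=(Y+Z)^r\left(\|u\|^2-YZ/\lambda\right).
$$
*There are forms $\Psi_T$ of degree at most $N$, bounded by $5^N$ and indexed by the sets $T\subseteq V_2$ with $|T|\le N$, such that*
$$
f(u)\ge\sum_T|T|!\,z_T\,\|\Psi_T(u)\|^2\tag{3}
$$
*for every $u\ge0$ with stable support. The weights $\mu_T=|T|!\,m^{-|T|}$ have sum at most $N+1$, and*
$$
\sum_T\mu_T\sum_{j\in V_2}\|\partial_j\Psi_T(u_0)\|^2\ge m-3N^25^N\sqrt{(N+1)m}.\tag{4}
$$

*Proof.* Write the sum of squares as $\lambda\|\Phi(x)\|^2$, where $\Phi=\sum_\nu\Phi_\nu x^\nu$ is a vector-valued form of degree $N$. Delete the non-stable monomials of $\Phi$. For $x$ with stable support and $u_v=x_v^2$, we still have $\|\Phi(x)\|^2=f(u)\le\|x\|^{2N}$.

Let $x^\nu=x_{v_1}\cdots x_{v_N}$ be stable. With independent uniform signs $\epsilon_t$, the polarization formula reads
$$
\nu!\,\Phi_\nu\prod_v\nu_v^{-\nu_v/2}=\mathbb E\Big[\epsilon_1\cdots\epsilon_N\,\Phi\Big(\sum_t\epsilon_t\,\nu_{v_t}^{-1/2}e_{v_t}\Big)\Big].
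$$
The argument of $\Phi$ has stable support and squared norm at most $N$. Using $k^k\le e^kk!$, we get $\|\Phi_\nu\|\le e^N\sqrt{N!/\nu!}$.

Group the monomials by the parity of their exponents, so that
$$
\Phi(x)=\sum_{T\subseteq V}\sqrt{|T|!}\;x_T\Psi_T(u).
$$
If $\nu=\mathbf 1_T+2\beta$ and $d=\sum_v\beta_v$, then $\nu!\ge(\beta!)^2$ and $N!\le3^N|T|!\,(d!)^2$. Hence the coefficient of $u^\beta$ in $\Psi_T$ has norm at most $(e\sqrt3)^Nd!/\beta!$, and $\Psi_T$ is bounded by $5^N$. Averaging over the signs of $x$ gives $f(u)=\sum_{T\subseteq V}|T|!\,u_T\|\Psi_T(u)\|^2$. Dropping the sets $T$ that meet $V_1$ proves (3), with equality when $y=0$.

The weights $\mu_T$ of the sets of any one size have sum at most $1$. For $y=0$, equality in (3) is a polynomial identity with left side $Z^r\|z\|^2$. Its value at $u_0$ gives $\sum_T\mu_T\|\Psi_T(u_0)\|^2=1/m$. The Laplacian $\Delta=\sum_{j\in V_2}\partial_j^2$ of the left side at $u_0$ is $2m+4r+r(r-1)$. Therefore, with all forms evaluated at $u_0$,
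$$
m\le\sum_T\mu_T\Big(\sum_{j\in V_2}\|\partial_j\Psi_T\|^2+\langle\Psi_T,\Delta\Psi_T\rangle+2m\sum_{j\in T}\langle\Psi_T,\partial_j\Psi_T\rangle\Big).
$$
The last two terms in the parentheses total at most $3mN^25^N\|\Psi_T(u_0)\|$. The Cauchy–Schwarz inequality now gives (4). ∎

### 3.2. Test Points

Let $G=G(m,p)$ and assume $q^{N+1}\ge m^{-1/10}$. Fix an integer $a\ge2$ and disjoint sets $I_1,\dots,I_a\subseteq V_1$ of size $\lfloor m/a\rfloor$. We write $O^*(X)$ for a quantity of absolute value at most $C_1C_2^NX$, where $C_1$ depends on $p$ and $a$, and **$C_2$ depends only on $p$**. Put
$$
\tau=\sqrt{\theta+1/a},\qquad D=\sum_{k=2}^a\binom ak\theta^k=q^{-a}-1-a\theta .
$$
A choice of vertices $i_l\in I_l$ gives a set $A=\{i_1,\dots,i_a\}$ and a *test point* $u=(y,z)$ with stable support:
$$
y=\frac{\tau}{\sqrt m}\mathbf 1_A,\qquad z=\frac{q^{-a}}m\mathbf 1_{A^*},\qquad\text{so that}\qquad z_j=\frac1m\prod_l(1+\chi_{i_lj}).
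$$

Fix $T\subseteq V_2$. The product $z_T$ is nonzero exactly when each $i_l$ lies in $I_l^T=I_l\cap T^*$. Let $\|\cdot\|_T$ be the $L^2$ norm of vector-valued functions of independent uniform vertices $i_l\in I_l^T$. Let $\xi$ be $\chi$ with the columns $T$ set to zero, let $\xi_i$ be its row $i$, and put $\tilde z_j=\frac1m\prod_l(1+\xi_{i_lj})$.

Let $\mathbb E_l$ denote averaging over $i_l$. The Hoeffding decomposition [10] splits a function $\varphi$ into the orthogonal components $\prod_{l\in P}(1-\mathbb E_l)\prod_{l\notin P}\mathbb E_l\,\varphi$, for $P\subseteq\{1,\dots,a\}$. Let $\Pi\varphi$ be the sum of the components with $|P|\ge2$. Then
$$
\|\Pi\varphi\|_T^2\le\sum_{l<l'}\|(1-\mathbb E_l)(1-\mathbb E_{l'})\varphi\|_T^2.\tag{5}
$$
The next lemma contains the remaining facts that we need about the random graph.

**Lemma 3.2.** *With high probability, the following hold for all $T\subseteq V_2$ with $|T|\le N$, all $l\ne l'$ and all vectors $v_j$, $v_{jk}$ in a Euclidean space. Here $j,k\in V_2$, $i=i_l$ and $i'=i_{l'}$.*

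*(a) $|I_l^T|=(1\pm m^{-1/3})q^{|T|}|I_l|$. This also holds for $|T|=N+1$.*

*(b) $\big\|\sum_j\xi_{ij}v_j\big\|_T^2=O^*(1)\sum_j\|v_j\|^2$.*

*(c) If all $\|v_{jk}\|\le1$ and $\alpha,\beta\in\{0,1\}$, then $\big\|\sum_{j,k}\xi_{ij}\xi_{ik}^\alpha\,\xi_{i'k}\xi_{i'j}^\beta\,v_{jk}\big\|_T=O^*(m^{4/3})$.*

*(d) If all $\|v_j\|\le1$, then $\big\|\Pi\sum_j\tilde z_jv_j\big\|_T^2=Dm^{-2}\sum_j\|v_j\|^2+O^*(m^{-4/3})$.*

*Proof.* There are $\exp(O(\log^2m))$ sets $T$, and $q^{|T|}|I_l|\ge m^{9/10}/(2a)$. Chernoff's inequality gives (a). The left side of (b) is at most $\|\chi\|^2\sum_j\|v_j\|^2/|I_l^T|$, which proves (b).

In (c), the terms with $j\in T$ or $k\in T$ vanish, and those with $j=k$ contribute $O(m)$. For the others, define vectors indexed by the ordered pairs $j\ne k$ in $V_2$ by
$$
\phi_i(j,k)=\chi_{ij}\chi_{ik}^\alpha,\qquad\psi_{i'}(j,k)=\chi_{i'k}\chi_{i'j}^\beta .
$$
Let $M$ be the matrix with rows $\phi_i\circ\psi_{i'}$, for $(i,i')\in I_l\times I_{l'}$. The remaining sum has squared norm at most $m^2\|M\|^2/(|I_l^T||I_{l'}^T|)$, so it suffices to prove $\|M\|^2=O(m^{8/3})$.

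We have $M^TM=\Gamma\circ\sum_{i'}\psi_{i'}\psi_{i'}^T$, where $\Gamma=\sum_i\phi_i\phi_i^T$. For each $k$, the diagonal block of $\Gamma$ on the pairs $(\cdot,k)$ has norm $O(\|\chi\|^2)=O(m)$. As $\Gamma$ is positive semidefinite, its norm is at most the sum of these norms, which is $O(m^2)$.

The matrix $\Gamma\circ\mathbb E\psi\psi^T$ has norm $O(m)$. Indeed, for $\beta=0$ it is $\theta$ times the block diagonal part of $\Gamma$. For $\beta=1$, its row $(j,k)$ is supported on the columns $(j,k)$ and $(k,j)$, with entries $O(m)$. Conditioning on the rows $I_l$ and applying (2), we get
$$
\|M\|^2\le m\left(O(m)+O(m^{5/3})\right)=O(m^{8/3}).
$$

For (d), let $\bar\xi_l$ and $\Sigma_l$ be the mean and the covariance matrix of $\xi_{i_l}$ on the coordinates $V_2\setminus T$. By (a),
$$
1+\bar\xi_{lj}=\frac{|I_l^{T\cup\{j\}}|}{q\,|I_l^T|}=1+O(m^{-1/3}).
$$
Since $1+\xi_{ij}\in\{0,1/q\}$ for $j\notin T$, the diagonal entries of $\Sigma_l$ are $\theta+O(m^{-1/3})$. By (b), $\|\Sigma_l\|=O^*(1)$.

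Condition on the columns $T$ and the rows $I_l$. The rows $I_{l'}^T$, restricted to $V_2\setminus T$, are then i.i.d. with second moment matrix $\theta I$. Apply (2) to them with $\Gamma=\Sigma_l$, and take a union bound over $T$. Since $\|\Sigma_l\circ\bar\xi_{l'}\bar\xi_{l'}^T\|=O^*(m^{-2/3})$, this gives
$$
\big\|\mathop{\circ}\nolimits_{l\in P}\Sigma_l-\theta^{|P|}I\big\|=O^*(m^{-1/3})
$$
for $|P|=2$. The same follows for all $|P|\ge2$ from Schur's inequality $\|X\circ\Sigma\|\le\|X\|\max_j\Sigma_{jj}$, which holds for positive semidefinite $\Sigma$.

For $|P|\ge2$, the component $P$ of $\sum_j\tilde z_jv_j$ has squared norm
$$
\frac1{m^2}\sum_{j,k\notin T}\langle v_j',v_k'\rangle\prod_{l\in P}(\Sigma_l)_{jk},\qquad\text{where } v_j'=v_j\prod_{l\notin P}(1+\bar\xi_{lj}).
$$
This equals $\theta^{|P|}m^{-2}\sum_j\|v_j\|^2+O^*(m^{-4/3})$. Summing over $P$ proves (d). ∎

### 3.3. Linearization

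Test points are far from $u_0$, so a form need not be close to its linearization at $u_0$. We show that the two become close once $\Pi$ is applied.

**Lemma 3.3.** *Suppose that the conclusions of Lemma 3.2 hold, as well as those of Lemma 2.2 for $k=a$. For every $T\subseteq V_2$ with $|T|\le N$ and every form $\Psi$ of degree $d\le N$ that is bounded by $5^N$, the test point $u$ satisfies*
$$
\|\Psi(u)\|_T^2\ge\frac D{m^2}\sum_{j\in V_2}\|\partial_j\Psi(u_0)\|^2-O^*(m^{-7/6}).
$$

*Proof.* Let $L=\sum_j\tilde z_j\,\partial_j\Psi(u_0)$. We prove that
$$
\|\Pi(\Psi(u)-L)\|_T=O^*(m^{-2/3}).\tag{6}
$$
This suffices. Indeed,
$$
\|\Psi(u)\|_T^2\ge\|\Pi L\|_T^2-2\|\Pi L\|_T\,\|\Pi(\Psi(u)-L)\|_T,
$$
and Lemma 3.2(d) evaluates $\|\Pi L\|_T^2$ and shows that it is $O^*(1/m)$.

Since $\|z-\tilde z\|_1\le Nq^{-a}/m$ and $\|u\|_1\le2$, replacing $z$ by $\tilde z$ changes $\Psi(u)$ by $O^*(1/m)$. We make this replacement. For $P\subseteq\{1,\dots,a\}$, let $\zeta^P_j=\frac1m\prod_{l\in P}(1+\xi_{i_lj})$. Then $\zeta^\varnothing=u_0$ and $0\le\zeta_j^P\le q^{-a}/m$, and $\|\zeta^P\|_1\le2$ by Lemma 2.2(a).

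We will use the following *averaging rule*. Condition on the indices in $P$, and let $\zeta=\zeta^P$ and $K=\max(1,\theta)^2$. If a random vector $h$ satisfies $|h|\le K\zeta$ entrywise, then
$$
\|\Psi[\dots,h]\|\le K\sum_j\zeta_j\|\Psi[\dots,e_j]\|.
$$
By Minkowski's inequality, the argument $h$ can thus be replaced by a fixed coordinate vector in any $L^2$ estimate, at the cost of a factor $2K$. This factor depends only on $p$.

*Step 1: the gradient hardly moves.* We claim that, for all $j$ and $P$,
$$
\|\partial_j\Psi(\zeta^P)-\partial_j\Psi(u_0)\|_T=O^*(m^{-1/2}).\tag{7}
$$
Adding an index $l$ to $P$ changes $\zeta$ to $\zeta+\zeta\circ\xi_{i_l}$. The change in $\partial_j\Psi(\zeta)=d\,\Psi[e_j,\zeta,\dots,\zeta]$ is a sum of fewer than $2^d$ terms, each with an argument $\zeta\circ\xi_{i_l}$. Keep one such argument and the argument $e_j$, and apply the averaging rule to the others. Lemma 3.2(b), with vectors of norm $O^*(1/m)$, bounds the term by $O^*(m^{-1/2})$. At most $a$ such steps give (7).

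*Step 2: two indices at a time.* By (5), it suffices to bound $(1-\mathbb E_l)(1-\mathbb E_{l'})(\Psi-L)$. Condition on the other indices. Write $i=i_l$, $i'=i_{l'}$ and $\zeta=\zeta^P$, where $P=\{1,\dots,a\}\setminus\{l,l'\}$. Then
$$
\tilde z=\zeta+\zeta\circ\xi_i+\zeta\circ\xi_{i'}+\zeta\circ\xi_i\circ\xi_{i'} .
$$
Split $y$ into its entry at $i$, its entry at $i'$ and the rest. Each of these parts has $\ell_1$ norm $O(m^{-1/2})$, which is at most $1$ for large $m$. Multilinear expansion of $\Psi(y,\tilde z)$ gives $7^d$ terms. The operator $(1-\mathbb E_l)(1-\mathbb E_{l'})$ is a contraction, and it annihilates the terms that do not involve both $i$ and $i'$. The other terms are of four kinds.

1. *At least two arguments come from $y$.* The term is $O^*(1/m)$ pointwise.

2. *Exactly one argument comes from $y$.* One of the two indices, say $i'$, is absent from that argument, so another argument contains $\xi_{i'}$. Fix $i$, keep these two arguments and average the others. Lemma 3.2(b), with vectors of norm $O^*(m^{-3/2})$, gives $O^*(1/m)$.

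3. *No argument comes from $y$, and at least two contain a factor $\xi$.* There are then two distinct arguments, one containing $\xi_i$ and the other $\xi_{i'}$. Keep them and average the others. Lemma 3.2(c), with vectors of norm $O^*(m^{-2})$, gives $O^*(m^{-2/3})$.

4. *One argument is $\zeta\circ\xi_i\circ\xi_{i'}$, and all others are $\zeta$.* These terms add up to $\sum_j\zeta_j\xi_{ij}\xi_{i'j}\,\partial_j\Psi(\zeta)$.

The only part of $L$ that is not annihilated is $\sum_j\zeta_j\xi_{ij}\xi_{i'j}\,\partial_j\Psi(u_0)$. By Lemma 3.2(b) with $i'$ fixed, its difference from the sum in the fourth case has conditional mean square at most
$$
O^*(m^{-2})\sum_j\|\partial_j\Psi(\zeta)-\partial_j\Psi(u_0)\|^2 .
$$
By (7), the average of this over the other indices is $O^*(m^{-2})$. This proves (6). ∎

### 3.4. The Bound

It remains to compare two estimates of $f$ at the test points.

**Theorem 3.4.** *There is $c=c(p)>0$ such that, for every $\varepsilon>0$, with high probability $G(m,p)$ satisfies*
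$$
2\rho^{(r)}\ge(1-\varepsilon)\sqrt{m/\theta}\qquad\text{for all }r\le c\log m .
$$

*Proof.* By monotonicity, we may take $r=\lfloor c\log m\rfloor$. Fix $a$, and let $\lambda$ be feasible, so that $\lambda\ge\frac12\sqrt g>0$. Average (3) over the test points, with independent uniform $i_l\in I_l$. By Lemma 3.2(a),
$$
\mathbb E\left[z_T\|\Psi_T(u)\|^2\right]=\Big(\frac{q^{-a}}m\Big)^{|T|}\prod_l\frac{|I_l^T|}{|I_l|}\;\|\Psi_T(u)\|_T^2=\frac{1+O(m^{-1/3})}{m^{|T|}}\,\|\Psi_T(u)\|_T^2 .
$$
Lemma 3.3 and (4) therefore give
$$
\mathbb Ef(u)\ge\frac Dm-O^*(m^{-7/6}).
$$
The constant $C_2$ in this error term does not depend on $a$. Choose $c=c(p)$ so that $q^{N+1}\ge m^{-1/10}$ and $C_2^N\le m^{1/7}$ for large $m$. Then some test point has $mf(u)\ge D-o(1)$.

Every test point has $Y=a\tau/\sqrt m$, $Z=1+O(m^{-1/3})$ and $m\|u\|^2=a\tau^2+q^{-a}Z$. In particular $(Y+Z)^r=1+o(1)$. Hence
$$
\frac{a\tau Z\sqrt m}{\lambda}\le a\tau^2+q^{-a}-D+o(1)=2a\tau^2+o(1).
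$$
Thus $2\lambda\ge(1-o(1))\sqrt{m/(\theta+1/a)}$, uniformly over the feasible $\lambda$. Take $a$ large in terms of $\varepsilon$. ∎

## 4. Matching Upper Bounds

Both upper bounds expand the multiplier as $\sum_{\omega\in V^r}u^\omega$, where $u^\omega$ is the product of the variables indexed by the letters of the word $\omega$. For any matrices $H^\omega\in\mathbb R^{V_1\times V_2}$ of norm at most $2\lambda$,
$$
\sum_\omega u^\omega\left(\lambda\|u\|^2-y^TH^\omega z\right)\in\mathcal K.\tag{8}
$$
We write $S$ and $T$ for the sets of letters of $\omega$ in $V_1$ and in $V_2$. A first choice of $H^\omega$ shows that the constant in Theorem 3.4 is optimal.

**Proposition 4.1.** *For every $\varepsilon>0$, with high probability $G(m,p)$ satisfies $2\rho^{(r)}\le(1+q^{r/2}+\varepsilon)\sqrt{m/\theta}$ for all $r\ge0$.*

*Proof.* Since $\rho^{(r)}$ is nonincreasing and $q^{r/2}\to0$, it suffices to treat a fixed $r$. If the letters of $\omega$ are distinct, let $H^\omega$ be the matrix of Lemma 2.2(b), padded with zeros. Otherwise let $H^\omega=0$. When $|S|+|T|=r$, we have $q^{|S|/2}+q^{|T|/2}\le1+q^{r/2}$. Thus (8) holds with $2\lambda=(1+q^{r/2}+\frac\varepsilon2)\sqrt{m/\theta}$.

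Suppose that $u^\omega y_iz_j$ is stable. Then $H^\omega_{ij}$ is $1$ if the word $(\omega,i,j)$ has distinct letters, and $0$ otherwise. The sum of the monomials of all words of length $r+2$ with a repeated letter is coefficientwise at most $\binom{r+2}2\|u\|^2(Y+Z)^r$. Lemma 2.1 therefore gives $\rho^{(r)}\le\lambda+\binom{r+2}2$. ∎

A second choice works for every graph and shows that the range of levels has the right order.

**Proposition 4.2.** *Let $G$ be bipartite and $r+2>2\iota(G)$. Then*
$$
\rho^{(r)}(G)\le\frac{r+2}{r+2-2\iota(G)}\cdot\frac12\sqrt{g(G)} .
$$

*Proof.* Let $\eta=(r+2)/(r+2-2\iota(G))$. If at least half of the letters of $\omega$, counted with multiplicity, lie in $V_2$, put $A=T^*$ and $B=A^*$. Otherwise put $B=S^*$ and $A=B^*$. The pair $(A,B)$ is biindependent, so $H^\omega=\eta\mathbf 1_A\mathbf 1_B^T$ has norm at most $\eta\sqrt g$. By (8) and Lemma 2.1, it suffices to show that every stable monomial has a nonnegative coefficient in $\sum_\omega u^\omega(y^TH^\omega z-YZ)$.

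Consider a stable monomial with $N_1\ge1$ factors from $V_1$ and $N_2\ge N_1$ factors from $V_2$; the case $N_1>N_2\ge1$ is symmetric. Arrange the factors uniformly at random as a word $(\omega,i,j)$ with $i\in V_1$ and $j\in V_2$. We must show that $\mathbb EH^\omega_{ij}\ge1$.

Stability gives $i\in A$. If $j\notin B$, then some vertex of $V_1$ is adjacent to $j$ and to none of the other $N_2-1$ factors from $V_2$. The factors with this property, each with one such neighbor, form an induced matching. Hence $\Pr[j\notin B]\le\iota(G)/N_2\le2\iota(G)/(r+2)$, as required. ∎

Together, these bounds answer the question of the introduction.

**Theorem 4.3.** *Fix $p\in(0,1)$. There is $c=c(p)>0$ such that, for every $\varepsilon>0$, with high probability $G(m,p)$ satisfies*
$$
(1-\varepsilon)\sqrt{\Lambda g}\le2\rho^{(r)}\le(1+q^{r/2}+\varepsilon)\sqrt{\Lambda g}\qquad\text{for all }0\le r\le c\log m,
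$$
*and*
$$
\sqrt g\le2\rho^{(r)}\le(1+\varepsilon)\sqrt g\qquad\text{for all }r\ge6(1+1/\varepsilon)\log_{1/q}m .
$$

*Proof.* By Lemma 2.3, $m/\theta=(1+o(1))\Lambda g$ and $\iota(G)\le3\log_{1/q}m$. Apply Theorem 3.4 and Propositions 4.1 and 4.2. ∎

In particular, on almost all graphs with $m+m$ vertices, the computable penalty $\frac12+\rho^{(1)}$ of [7] exceeds the threshold $\frac12(1+\sqrt g)$ by a factor of at least $\sqrt2-o(1)$.

## 5. The Euclidean Multiplier

The lower bound does not reflect any hardness of the instances. By the proof of Lemma 2.3, enumerating the small subsets of each side finds $g$ with high probability. We now show that a fixed level of $\hat\rho^{(k)}$ finds it too. Put
$$
Q=\|u\|^2-2YZ/\sqrt g .
$$
Once $\ell$ vertices of one side are fixed, $Q$ has an exact certificate of bounded degree. It is built by revealing the support of $y$ one vertex at a time.

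**Lemma 5.1.** *For every $\ell\ge1$ there is $k_0$ with the following property. If a bipartite graph has $g\ge1$ and satisfies $(P_\ell)$, then $Y^{k_0}z_TQ\in\mathcal K$ for all $T\subseteq V_2$ with $|T|=\ell$.*

*Proof.* Fix $T$. For $S\subseteq V_1$ and a polynomial $h$, write $h\succeq_S0$ if $Y^ky_Sz_T\,h(u/Y)\in\mathcal K$ for some $k$. We may thus calculate as if $Y=1$. The relation is preserved by sums and by multiplication with variables and squares. It holds for every $h$ if $S\cup T$ is not stable. All degrees and constants below depend only on $\ell$.

Let $|S|=s\ge1$, and let $y'$ be the part of $y$ outside $S$. Put
$$
t=\frac Z{\sqrt g},\qquad\bar y_S=\frac1s\sum_{i\in S}y_i,\qquad R=\sum_{i\notin S}y_i=1-s\bar y_S,\qquad D_S=\sum_{i\in S}(y_i-t)^2,
$$
and
$$
Q_S=Q-(1-2^{-s})D_S=\|y'\|^2-2tR+\left(\|z\|^2-st^2\right)+2^{-s}D_S .
$$
After multiplication by $y_S$, the variables $z_j$ with $j\notin S^*$ give only non-stable monomials. The Cauchy–Schwarz inequality therefore yields
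$$
st^2\preceq_S\frac{s|S^*|}g\|z\|^2\preceq_S\|z\|^2.\tag{9}
$$
Let $\pi_s(x)=x\prod_{b=s}^{\ell-1}(1-bx)$. We prove by downward induction on $s=\ell,\dots,1$ that
$$
Q_S\succeq_S\delta_s\,\pi_s(\bar y_S)^2\quad\text{for a constant }\delta_s>0.\tag{10}
$$
For $s=1$ this gives $Q\succeq_{\{i\}}0$ for every $i\in V_1$, and summing over $i$ proves the lemma.

*The case $s=\ell$.* We may assume that $(S,T)$ is biindependent. Let $H$ be given by $(P_\ell)$ and padded with zeros. After multiplication by $y_Sz_T$, the forms $RZ$ and $y'^THz$ differ only in non-stable monomials. Hence $2tR\preceq_S\frac12(\|y'\|^2+\|z\|^2)$. The matrix $H$ is all ones on $S\times S^*$, so $\ell|S^*|\le g/4$, and (9) gives $4\ell t^2\preceq_S\|z\|^2$. Therefore
$$
Q_S\succeq_S\ell t^2+2^{-\ell}D_S\succeq_S2^{-\ell-1}\sum_{i\in S}y_i^2\succeq_S2^{-\ell-1}\bar y_S^2 .
$$

*The case $s<\ell$.* We derive two inequalities and then combine them. Let $S'=S\cup\{i\}$ with $i\notin S$. Then
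$$
Q_S-Q_{S'}=2^{-s-1}D_{S'}+(1-2^{-s})(y_i-t)^2 .
$$
The difference $\bar y_S-\bar y_{S'}$ is a linear combination of the forms $y_v-t$, $v\in S'$, whose coefficient vector has norm at most $1$. So $D_{S'}-(\bar y_S-\bar y_{S'})^2$ is a sum of squares.

Write $\pi_{s+1}(\bar y_S)-\pi_{s+1}(\bar y_{S'})=(\bar y_S-\bar y_{S'})\Theta$, where $\Theta$ is a polynomial in the two averages. For a large constant $C$, the polynomial $C-\Theta^2$ has nonnegative coefficients after homogenization with $Y$. Thus
$$
\pi_{s+1}(\bar y_S)^2\preceq_{S'}2\pi_{s+1}(\bar y_{S'})^2+2CD_{S'} .
$$
Define the univariate polynomial $\psi$ by $\psi(R)=\pi_{s+1}(\bar y_S)/\pi_{s+1}(1/s)$. The denominator is nonzero, and $\psi(0)=1$. The induction hypothesis now gives $Q_S\succeq_{S'}\delta\psi(R)^2$ for a constant $\delta>0$. Summing over $i\notin S$, we obtain
$$
RQ_S\succeq_S\delta R\,\psi(R)^2.\tag{11}
$$

For the second inequality, fix $v\in S$ and use (9) and $1-R\succeq_S0$ to get
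$$
Q_S\succeq_SR\left(2^{-s}(y_v-t)^2-2t\right)\succeq_S-C'R,\qquad C'=2^s+2.\tag{12}
$$
The last step is the identity $2^{-s}(y_v-t)^2-2t+C'=2^{-s}(t-y_v-2^s)^2+2(1-y_v)$.

Choose $L\ge0$ with $\psi(R)^2\le1+LR$ on $[0,1]$, and an integer $n\ge1+L+C'/\delta$. Define the polynomial $\varphi$ by
$$
1=(1-R)^n\psi(R)^2+R\,\varphi(R).
$$
On $[0,1]$ we have
$$
\varphi(R)\ge\sum_{b=0}^{n-1}(1-R)^b-L(1-R)^n\ge1+\frac{C'}\delta(1-R)^n .
$$
By Bernstein's theorem, a polynomial that is positive on $[0,1]$ is a nonnegative combination of products $R^b(1-R)^{b'}$. Multiplication by it therefore preserves $\succeq_S$. Multiply (11) by $\varphi$ and (12) by $(1-R)^n\psi^2$, and add:
$$
Q_S\succeq_SR\psi^2\left(\delta\varphi-C'(1-R)^n\right)\succeq_S\frac\delta2R\psi^2\succeq_S\frac\delta2R^2\psi^2 .
$$
Since $\pi_s(\bar y_S)=R\,\pi_{s+1}(\bar y_S)$, this is (10). ∎

Lemma 5.1 handles the monomials of the multiplier that contain many distinct vertices of one side. The other monomials cause only a small error.

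**Theorem 5.2.** *For every $p\in(0,1)$ there is $k=k(p)$ such that, with high probability, $G(m,p)$ satisfies*
$$
g\le4\big(\hat\rho^{(k)}\big)^2\le g+O(1/m).
$$
*In particular, $g=\lfloor4(\hat\rho^{(k)})^2\rfloor$.*

*Proof.* Take $\ell$ from Lemma 2.3 and $k_0$ from Lemma 5.1. Put $h=8\ell$ and $k=k_0+h$, and expand $(YZ)^h=\sum_\omega u^\omega$ over $\omega\in V_1^h\times V_2^h$. If $\omega$ has at least $\ell$ distinct letters on one side, then $(YZ)^{k_0}u^\omega Q\in\mathcal K$ by Lemma 5.1, with the sides exchanged if necessary.

Otherwise some $i\in V_1$ and some $j\in V_2$ each occur at least eight times. Deleting eight occurrences of each gives a word $\omega'$ with $u^\omega=u^{\omega'}X^8$, where $X=y_iz_j$. With $W=YZ/\sqrt g$, we have
$$
X^8Q+2W^9=X^8\left(\|u\|^2-2X\right)+2(X-W)^2\sum_{b=0}^7X^bW^{7-b}+2XW^8\in\mathcal K.
$$
Each word $\omega'$ arises from at most $\binom h8^2m^2$ words $\omega$. Summing over all $\omega$, we get
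$$
(YZ)^k(Q+\eta W)\in\mathcal K,\qquad\text{where }\eta=2\binom h8^2m^2g^{-4}=O(m^{-2}).
$$
Let $\lambda=\sqrt g/(2-\eta)$ and $\sigma=\lambda\|u\|^2$, so that $(YZ)^k(\sigma-YZ)\in\mathcal K$. Then
$$
\sigma^k(\sigma-YZ)=(YZ)^k(\sigma-YZ)+(\sigma-YZ)^2\sum_{b=0}^{k-1}\sigma^b(YZ)^{k-1-b}\in\mathcal K.
$$
Lemma 2.1 gives $\hat\rho^{(k)}\le\lambda$, and $4\lambda^2=g(1+O(m^{-2}))=g+O(1/m)$. ∎

## 6. Conclusions

The accuracy of Parrilo's first level on small random bipartite graphs does not extend to large ones. For logarithmically many levels the hierarchy overestimates $g$ by a factor of at least $\Lambda-o(1)$, and both this factor and the order of the number of levels are best possible. With the Euclidean multiplier, a fixed level determines $g$.

Our results are asymptotic. They do not locate the size at which the gap first appears, and the level in Theorem 5.2 is far too large for computation.

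We leave two problems. The first is to find the limit of $4(\rho^{(r)})^2/g$ when $r/\log m$ tends to an arbitrary constant, which would describe the descent from $\Lambda$ to $1$. The second is to decide whether a fixed level with the Euclidean multiplier is exact without rounding.
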